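# Exponential savings from one discontinuous extreme function of the infinite group problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much a cutting plane proof can gain from the extreme functions of the integer infinite group problem. For every rational right-hand side $0<r<1/3$ we construct a discontinuous one-row extreme function that can be evaluated at rational points in polynomial time and has two properties. First, every cutting plane proof of infeasibility of a bounded pure integer program that uses a prescribed polynomial-time library of functions can be converted in polynomial time into a single cut from this function. Second, a single cut from it refutes explicit set partitioning programs with $N$ variables on which branch-and-cut with general disjunctions needs more than $2^{N^{1/100}}$ nodes. The lower bound allows cuts from up to $N^{1/100}$ rows and from all piecewise linear subadditive functions described by up to $2^{N^{1/100}}$ hyperplanes. It also allows the minimal functions of the mixed integer group problem, provided that their cuts are relaxed by $2^{-N^{1/100}}$ times their largest slope. Finally, we determine the limit of the approach: some polynomial-time extreme function gives short proofs for all infeasible bounded pure integer programs if and only if $\mathrm{NP}=\mathrm{coNP}$ and $\mathrm{NP}\subseteq\mathrm{P/poly}$.

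## 1 Introduction

The group approach of Gomory [14] and Gomory and Johnson [15] turns the search for cutting planes into a search for subadditive functions. We consider it for pure integer programs of the form

$$At=b,\qquad t\in\mathbb Z_+^N, \tag{1}$$

where $A\in\mathbb Z_+^{m\times N}$ has columns $A_1,\dots,A_N$ and $b\in\mathbb Z^m_+$. A pure integer program with rational data and bounded variables can be brought to this form by complementing variables and adding slacks. Proving a bound on its objective function amounts to proving that a program (1) has no solution. We call such a proof a *refutation*.

Let $I^k=\mathbb R^k/\mathbb Z^k$, with origin $o$. We identify functions on $I^k$ with periodic functions on $\mathbb R^k$, and we identify $I^1$ with $[0,1)$.

**Definition 1** ([15, 19])**.** *For $r\in I^k\setminus\{o\}$, $PI(r,k)$ is the set of finitely supported functions $t:I^k\to\mathbb Z_+$ with $\sum_u u\,t(u)=r$. A function $\phi:I^k\to\mathbb R_+$ with $\phi(o)=0$ and $\phi(r)=1$ is valid if $\sum_u\phi(u)t(u)\ge1$ on $PI(r,k)$. A valid function is minimal if no other valid function is pointwise at most $\phi$. It is extreme if it is not the average of two distinct valid functions.* □

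**Theorem 2** ([15, 19])**.** *A function $\phi:I^k\to\mathbb R_+$ with $\phi(o)=0$ is valid and minimal if and only if it is subadditive and $\phi(u)+\phi(r-u)=1$ for all $u$.* □

The mixed integer problem $MI(r,k)$ also has continuous variables. Its minimal inequalities are pairs $(\phi,\mu)$ in which $\phi$ is minimal and $\mu(v)=\lim_{h\downarrow0}\phi(hv)/h$ is finite [19]. Subadditivity then gives $\phi\le\mu$. Hence $\phi$ is Lipschitz in the maximum norm, with constant $\max\{\mu(v):\|v\|_\infty=1\}$.

A minimal function $\phi$ of $PI(r,1)$ and a row vector $\lambda\in\mathbb Q^m$ give the following cut for (1):

$$\sum_{j=1}^N\phi(\lambda A_j)\,t_j\ \ge\ \phi(\lambda b). \tag{2}$$

To derive it, add the constant $r-\lambda b$ to both sides of $\lambda At=\lambda b$ and use $\phi(r-\lambda b)=1-\phi(\lambda b)$. As for Chvátal–Gomory cuts, the multipliers $\lambda$ need not come from a simplex tableau.

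**Definition 3.** *The vector $\lambda$ is a one-cut refutation of (1) with $\phi$ if no real $t\ge0$ satisfies both $At=b$ and (2).* □

Dey, Richard, Miller and Li [11] proved that $PI(r,1)$ has discontinuous extreme functions and that $MI(r,k)$ has none. On the evidence of merit indices, they suggested that discontinuous functions could bring a computational benefit for pure integer programs. Much less regular extreme functions have been found since; see [2, 3] and the survey [5]. However, we know of no earlier proof that a polynomial-time computable function of the group problem shortens refutations superpolynomially in comparison with the Gomory mixed integer cut (GMIC). The experiments in [10] point the other way.

Exponential lower bounds on refutations are known for Chvátal–Gomory cuts [23], for split cuts [9] and for branch-and-bound with general disjunctions [13]. Filmus, Hrubeš and Lauria [12] showed that arbitrary sound inferences between 0/1 inequalities can be exponentially stronger than Chvátal–Gomory cuts, but such inferences are coNP-hard to check.

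We show that one fixed extreme function, whose cuts are computed and checked in polynomial time, gives an exponential benefit. We compare it with libraries of functions.

**Definition 4.** *A library $\mathcal L$ is a polynomial-time recognizable set of strings, each of which describes a number $k$ and a subadditive function $\phi:I^k\to\mathbb R_+$ with $\phi(o)=0$. The values of $\phi$ at rational points must be rational, and computable in polynomial time from the string and the point.* □

For example, the one-row piecewise linear subadditive functions with rational data form a library, since subadditivity can be tested at breakpoints, also for discontinuous functions [4]. This library contains the GMIC and the rational members of all the families in [11]. The rules for $\mathcal L$-refutations and for branch-and-cut refutations are the usual ones; they are given in Definitions 12 and 20.

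**Theorem 5.** *Let $r\in(0,1/3)$ be rational and let $\mathcal L$ be a library. There is a discontinuous extreme function $\phi^*$ of $PI(r,1)$, computable in polynomial time at rational points, with the following properties.*

1. *Every $\mathcal L$-refutation of a program (1) can be converted in polynomial time into a one-cut refutation with $\phi^*$.*

2. *There are programs $H_h$, $h\ge1$, with $N=\Theta(h^{12})$ variables, a 0/1 matrix and $b=\mathbf 1$, such that $H_h$ and a one-cut refutation of it with $\phi^*$ can be computed in time polynomial in $h$. This remains a refutation if the right-hand side of (2) is lowered by $3/4$.*

3. *Let $\delta=1/100$ and let $h$ be large. A branch-and-cut refutation of $H_h$ has more than $2^{N^\delta}$ nodes if each of its cuts uses $k\le N^\delta$ rows and a subadditive function $\phi$ of one of the following kinds:*

   *(a) on $[0,1)^k$, $\phi$ is affine on each relatively open face of an arrangement of at most $2^{N^\delta}$ hyperplanes, with arbitrary real coefficients and with jumps allowed;*

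   *(b) $\phi$ has Lipschitz constant $K$, and the right-hand side of the cut is lowered by at least $K2^{-N^\delta}$;*

   *(c) $k=1$, $\phi$ has total variation $K$, and the right-hand side is lowered as in (b).*

Kind (b) includes the minimal functions of $MI(r,k)$, when they are used with a numerical safety margin. In this sense the theorem separates pure integer from mixed integer functions exponentially. Kinds (a) and (c) show that a few discontinuities do not suffice.

In Section 2 we build extreme functions from additive monoids, and we show that one polynomial-time extreme function can serve a whole family of programs. In Section 3 we show that monoids with an efficient membership test capture all cutting plane proofs from a library. For a class of programs with two blocks, we characterize exactly when such proofs can be constructed in polynomial time. We also characterize when short proofs exist for all programs. In Section 4 we prove the lower bound and complete the proof of Theorem 5. Section 5 contains final remarks.

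## 2 Constructing extreme functions of $PI(r,1)$ from monoids

Throughout this section, $r\in(0,1/3)$. A *monoid* is a set that contains $0$ and is closed under addition. We use the Interval Lemma in the following form.

**Proposition 6** ([2])**.** *Let $U,V$ be closed intervals of positive length and let $g:\mathbb R\to\mathbb R$ be bounded. If $g(u)+g(v)=g(u+v)$ for all $u\in U$ and $v\in V$, then $g$ is affine on each of $U$, $V$ and $U+V$.* □

**Definition 7.** *Let $\Sigma\subseteq\mathbb R_+$ be a monoid with $r\notin\Sigma$. For $u\in[0,1)$ let*

$$\phi_\Sigma(u)=\frac{u+\theta(u)}{1+r},\qquad
\theta(u)=\begin{cases}
0 & u<r/2,\ u\in\Sigma\\
1 & u<r/2,\ u\notin\Sigma\\
1/2 & u=r/2\\
1 & u>r/2,\ r-u\in\Sigma\\
0 & u>r/2,\ r-u\notin\Sigma.
\end{cases} \tag{3}$$

□

Note that $\theta=0$ on $(r,1)$. If $\theta(u)$ is replaced by $u/r$ on $[0,r]$, then (3) becomes the discontinuous function $\kappa$ studied in [11]. The passage from $\theta$ to $\phi_\Sigma$ is a form of the tilting of knapsack inequalities in [1]. The reflection at $r/2$ is the standard way of completing a numerical semigroup to a symmetric one.

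**Proposition 8.** *$\phi_\Sigma$ is minimal for $PI(r,1)$.*

*Proof.* Clearly $\phi_\Sigma\ge0$ and $\phi_\Sigma(0)=0$. For $u\in[0,r]$ we have $\theta(u)+\theta(r-u)=1$. For $u\in(r,1)$, the point $r-u$ is represented by $1+r-u\in(r,1)$. In both cases $\phi_\Sigma(u)+\phi_\Sigma(r-u)=1$. For subadditivity, let $u,v\in[0,1)$. There are three cases.

1. $u+v\ge1$. Reduction modulo 1 lowers the linear term of the numerator by $1$, and $0\le\theta\le1$.
2. $r<u+v<1$. Then $\theta(u+v)=0$.
3. $u+v\le r$. With $w=r-u-v$, we must show that $\theta(u)+\theta(v)+\theta(w)\ge1$. This is symmetric in $u,v,w$, so assume $u\le v\le w$. If $v=r/2$, then $w=r/2$ and we are done. Otherwise $u,v<r/2$, and we may assume $u,v\in\Sigma$. Then $r-w\in\Sigma$. Since $r\notin\Sigma$, we get $w\notin\Sigma$ and $w\neq r/2$. Hence $\theta(w)=1$.

Theorem 2 now applies. □

**Proposition 9.** *$\phi_\Sigma$ is extreme for $PI(r,1)$.*

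*Proof.* Let $\phi_\Sigma=\frac12(\phi_1+\phi_2)$ with $\phi_1,\phi_2$ valid. Both functions are bounded, and both are minimal because $\phi_\Sigma$ is. They are therefore subadditive, and each is additive at every pair at which $\phi_\Sigma$ is additive. This includes all pairs with $u,v>r$ and $u+v<1$.

By Proposition 6, $\phi_i$ is locally affine on $(r,1-r)$ and on $(2r,1)$. These intervals overlap because $r<1/3$, so $\phi_i$ is affine on $(r,1)$. Additivity makes the constant term zero, and symmetry gives $\phi_i(\frac{1+r}2)=\frac12$. Thus $\phi_i(u)=u/(1+r)$ on $(r,1)$.

For $u\in[0,r]$ put $\theta_i(u)=(1+r)\phi_i(u)-u$, and choose $v\in(r,1-r)$. From $\phi_i(u)\ge\phi_i(u+v)-\phi_i(v)$ we obtain $\theta_i(u)\ge0$. Symmetry gives $\theta_i(u)+\theta_i(r-u)=1$. Hence $\theta_i\le1$ and $\theta_i(r/2)=1/2$. At all other points, $\theta=\frac12(\theta_1+\theta_2)$ is $0$ or $1$. It follows that $\theta_1=\theta_2$. □

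We now choose $\Sigma$ so that one function serves infinitely many programs.

**Definition 10.** *A monoid $M\subseteq\mathbb Z^m_+$ separates (1) if it contains every column of $A$ and does not contain $b$.*

*An effective family is a polynomial-time recognizable set $\mathcal W$ of positive integers written in binary, called codes, together with a program (1) and a separating monoid $M_w$ for each $w\in\mathcal W$. The program must be computable from $w$ in polynomial time, and the statement $v\in M_w$ must be decidable from $(w,v)$ in polynomial time.* □

Two effective families can be merged into one by appending a bit to their codes.

**Theorem 11.** *Let $r\in(0,1/3)$ be rational. For every effective family there is a discontinuous extreme function $\phi^*$ of $PI(r,1)$, computable in polynomial time at rational points, with the following property. From each code one can compute in polynomial time a vector $\lambda$ such that the program of that code satisfies*

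$$\phi^*(\lambda A_j)=\frac{\lambda A_j}{1+r}\quad(1\le j\le N),\qquad \phi^*(\lambda b)=\frac{\lambda b+1}{1+r}. \tag{4}$$

*In particular, every real solution of $At=b$ violates (2) by $1/(1+r)>3/4$.*

*Proof.* Write $|v|$ for the sum of the entries of $v$. The *level* of a code $w$ is the least $\ell\ge m$ such that $w$, $|b|$ and all $|A_j|$ are smaller than $2^\ell$. It is polynomially bounded in the length of $w$. We pad vectors of $\mathbb Z^m$ with zeros to length $\ell$.

*Step 1: one monoid for each level.* There may be exponentially many codes of level $\ell$. We keep them apart by strict convexity, as in Behrend's construction [7]. Let $B=2^{3\ell}$. An integer $0\le z<2^\ell B^{\ell+2}$ has a base $B$ expansion

$$z=nB^{\ell+2}+sB^{\ell+1}+qB^{\ell}+\sum_{i=1}^{\ell}v_iB^{i-1},\qquad n<2^\ell .$$

Call $z$ *admissible* if $n=|v|\ge1$, $s\le n2^\ell$, $q\le n2^{2\ell}$, and one of the following holds:

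(i) $nq>s^2$;

(ii) $nq=s^2$, the number $w=s/n$ is a code of level $\ell$, and $v\in M_w$.

Let $Z_\ell$ consist of $0$, the admissible integers, and all integers $z\ge2^\ell B^{\ell+2}$. Membership in $Z_\ell$ is decidable in time polynomial in $\ell$ and the length of $z$.

We claim that $Z_\ell$ is a monoid. Let $z,z'$ be admissible, with $z+z'<2^\ell B^{\ell+2}$. Then $n+n'<2^\ell$, so the bounds on the digits show that the addition has no carries. The sum satisfies the linear conditions of admissibility, and

$$q+q'\ \ge\ \frac{s^2}{n}+\frac{s'^2}{n'}\ \ge\ \frac{(s+s')^2}{n+n'} .$$

If one of these inequalities is strict, then $z+z'$ satisfies (i). Otherwise $z$ and $z'$ satisfy (ii) with the same code $w$. Then $v+v'\in M_w$, and $z+z'$ satisfies (ii). This proves the claim.

For a code $w$ of level $\ell$, define the linear map

$$z_w(v)=|v|\,\bigl(B^{\ell+2}+wB^{\ell+1}+w^2B^{\ell}\bigr)+\sum_{i=1}^m v_iB^{i-1}.$$

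If $v\in\mathbb Z^m_+$ and $|v|<2^\ell$, then the digits of $z_w(v)$ are $|v|$, $|v|w$, $|v|w^2$ and the entries of $v$. Hence $z_w(v)\in Z_\ell$ if and only if $v\in M_w$.

*Step 2: one monoid for all levels.* Let $\rho>1$ be the denominator of $r$, and let $p_\ell$ be the $\ell$-th prime that does not divide $\rho$. Let $P_\ell$ be the least power of $p_\ell$ such that

$$\varepsilon_\ell:=2^\ell B^{\ell+2}/P_\ell\ \le\ 2^{-\ell}r/2,$$

where again $B=2^{3\ell}$. It has $O(\ell^2)$ bits.

For a rational $u$, let $\{u\}_\ell$ be the unique number in $[0,1)$ whose denominator is a power of $p_\ell$ and for which $u-\{u\}_\ell$ has denominator prime to $p_\ell$. The map $u\mapsto\{u\}_\ell$ is additive modulo 1, and it is computed by the Euclidean algorithm. Let $\Sigma$ be the set of rationals $u\ge0$ with denominator prime to $\rho$ such that

$$\{u\}_\ell\le u\quad\text{and}\quad P_\ell\{u\}_\ell\in Z_\ell\qquad\text{for every }\ell\text{ with }u<\varepsilon_\ell . \tag{5}$$

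Then $0\in\Sigma$ and $r\notin\Sigma$. Let $u,u'\in\Sigma$ and $u+u'<\varepsilon_\ell$. Both numbers satisfy (5) for this $\ell$, so $\{u\}_\ell+\{u'\}_\ell\le u+u'<1$. Therefore $\{u+u'\}_\ell=\{u\}_\ell+\{u'\}_\ell$, and $u+u'$ satisfies (5). Thus $\Sigma$ is a monoid.

For $u>0$, only the levels $\ell\le\log_2(1/u)$ occur in (5). Hence membership in $\Sigma$ is decidable in polynomial time.

*Step 3: the function.* Put $\phi^*=\phi_\Sigma$. It is extreme by Proposition 9, and computable in polynomial time by Step 2. It is discontinuous at the origin, since it exceeds $3/4$ at all irrational points of $(0,r/2)$.

For a code $w$ of level $\ell$, define $\lambda$ by $\lambda v=z_w(v)/P_\ell$. Let $v$ be $b$ or a column of $A$, and let $u=\lambda v$. Then $u<\varepsilon_\ell<r/2$ and $\{u\}_\ell=u$, while $\{u\}_{\ell'}=0$ for all $\ell'\ne\ell$. So $u\in\Sigma$ if and only if $v\in M_w$. Now (4) follows from (3). □

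## 3 Programs that are refuted by one cut

By Theorem 11, it remains to find separating monoids with efficient membership tests.

### 3.1 Cutting plane proofs

**Definition 12.** *An $\mathcal L$-refutation of (1) is a sequence of inequalities $\alpha^it\ge\beta_i$ with integer data. It begins with $t\ge0$, $At\ge b$ and $-At\ge-b$, and it ends with an inequality that has $\alpha^i=0$ and $\beta_i>0$.*

*Each inequality after the initial ones is specified by a function $\phi\in\mathcal L$ on $I^k$, vectors $a_j\in\mathbb Q^k$ for $j<i$, and rationals $c_0\ge0$ and $c_j\ge c_0\phi(a_j)$. The $k\times N$ matrix $\sum_{j<i}a_j\alpha^j$ must be integral, and*

$$\alpha^i=\sum_{j<i}c_j\alpha^j,\qquad \beta_i=\lceil F_i(\beta_1,\dots,\beta_{i-1})\rceil,\qquad F_i(y)=\sum_{j<i}c_jy_j+c_0\,\phi\Bigl(-\sum_{j<i}a_jy_j\Bigr).$$

*The length of the refutation is the number of bits in all these data.* □

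A step applies $\phi$ to $k$ rows in the slack variables of earlier inequalities, adds a nonnegative combination of these inequalities, and rounds. With $c_0=0$ it is a Chvátal–Gomory cut. Coefficients $\mu(a_j)\ge\phi(a_j)$ for slacks that are treated as continuous are also allowed.

The next result follows the way in which Blair and Jeroslow [8] obtain a Chvátal function from a sequence of roundings.

**Proposition 13.** *The $\mathcal L$-refutations are the codes of an effective family.*

*Proof.* Refutations can be checked in polynomial time. Each $F_i$ is subadditive on integer vectors. It is also nondecreasing, because subadditivity of $\phi$ gives

$$F_i(y+e_j)-F_i(y)\ge c_j-c_0\phi(a_j)\ge0 .$$

We rerun the refutation with a right-hand side $v$ in place of $b$. For an initial inequality, let $G_i(v)$ be $0$, $v_l$ or $-v_l$, as appropriate. For the other inequalities, let

$$G_i(v)=\lceil F_i(G_1(v),\dots,G_{i-1}(v))\rceil .$$

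By induction, $G_i$ is subadditive, $G_i(0)=0$ and $G_i(b)=\beta_i$.

Moreover $G_i(A_l)\le\alpha^i_l$ for every column $A_l$. This is clear for the initial inequalities. For the others it follows from

$$F_i(G_1(A_l),\dots,G_{i-1}(A_l))\le F_i(\alpha^1_l,\dots,\alpha^{i-1}_l)=\alpha^i_l,$$

where the equality holds because $\sum_ja_j\alpha^j_l$ is integral. If $G$ is the function of the last inequality, then $\{v\in\mathbb Z_+^m:G(v)\le0\}$ is a separating monoid.

It remains to evaluate $G$. Modulo 1, the arguments of $\phi$ have denominators that are fixed by the refutation. Hence the values of $\phi$ have polynomial length, independently of $v$. Each step therefore adds only polynomially many bits to the integers $G_i(v)$, and $G(v)$ is computable in polynomial time. □

Proposition 13 and Theorem 11 show that, within polynomial factors, many rows, many rounds and many functions can be replaced by one row, one round and one extreme function.

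### 3.2 Two-block programs

We next find monoids that do not come from known cutting planes. Fix a finite set $R$ of *resources*.

**Definition 14.** *A block consists of at least two nodes and a finite domain $D$. Its items are the nodes and all pairs of nodes. Each item has a list of allowed states, which are assignments of elements of $D$ to its nodes. Each allowed state uses a subset of $R$, and no resource is used by states of two different items.*

*A solution of the block is an assignment $x$ of elements of $D$ to all nodes that puts every item in an allowed state. Its demand $E(x)\subseteq R$ is the set of resources used by these states.* □

Given a left and a right block, the *two-block program* has a variable $t(i,\sigma)$ for each item $i$ of either block and each allowed state $\sigma$ of $i$. It also has a slack variable $t_g$ for each $g\in R$. Its equations are

$$\begin{aligned}
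\sum_\sigma t(i,\sigma)&=1 &&\text{for each item } i,\\
t(u,c)+\sum_{\sigma:\ \sigma_u\ne c}t(e,\sigma)&=1&&\text{for each pair }e,\ u\in e,\ c\in D,\\
t_g+\sum_{(i,\sigma)\text{ uses }g}t(i,\sigma)&=1&&\text{for each }g\in R,
\end{aligned} \tag{6}$$

where variables of states that are not allowed are omitted. The first two lines are the *rows of the block*. They are the usual pairwise linearization of a constraint satisfaction problem, written in set partitioning form. The solutions of (6) correspond to a left solution $x$ and a right solution $y$ with $E(x)\cap E(y)=\emptyset$.

A *monotone interpolant* is a nondecreasing function $\psi:2^R\to\{0,1\}$ such that $\psi(E(x))=1$ for all left solutions $x$ and $\psi(R\setminus E(y))=0$ for all right solutions $y$. We write a 0/1 vector on the rows of (6) as $(\alpha,S,\beta)$, where $\alpha$ is on the left rows, $S\subseteq R$, and $\beta$ is on the right rows.

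**Proposition 15.** *If $M$ separates a two-block program, then the indicator function of $\{S:(\mathbf 1,S,0)\in M\}$ is a monotone interpolant. Conversely, a monotone interpolant $\psi$ yields a separating monoid whose membership test takes polynomial time and at most one evaluation of $\psi$.*

*Proof.* The indicator function is nondecreasing because the slack columns belong to $M$. It equals $1$ at $E(x)$, because $(\mathbf 1,E(x),0)$ is a sum of columns. It equals $0$ at $R\setminus E(y)$, because adding the columns of $y$ would otherwise give $\mathbf 1\in M$.

For the converse, first consider one block. A *partial solution* is a set of its columns whose sum $\alpha$ on the rows of the block is at most $\mathbf 1$. We call $\alpha$ its *trace*. The partial solutions with trace $\mathbf 1$ are the solutions.

Call a 0/1 vector $\alpha$ on these rows *large* if, for some node $u$, it equals $1$ on the item rows of $u$ and of all pairs that contain $u$. Otherwise call it *small*. We use two facts.

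- Two large vectors have a $1$ in common. Indeed, their nodes coincide or form a pair. In particular, if $\alpha$ is large then $\mathbf 1-\alpha$ is small.
- A small vector $\alpha$ is the trace of at most one partial solution, and this can be found or excluded in polynomial time. Indeed, the item rows show which items are present. Each present node $u$ lies in an absent pair $e$, and the rows $(e,u,c)$, $c\in D$, show the state of $u$. Once the node columns are subtracted, the rows $(e,u,c)$ show the state of each present pair $e$.

For a small trace $\alpha$, let $E(\alpha)$ be the set of resources used by its partial solution. For the left block let $\mathcal A=\{S:\psi(S)=1\}$, and for the right block let $\mathcal A=\{S:\psi(R\setminus S)=0\}$. In either case $\mathcal A$ is closed under supersets and contains the demands of all solutions of the block. Say that $S\subseteq R$ *covers* $\alpha$ if one of the following holds:

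- $\alpha$ is a small trace and $E(\alpha)\subseteq S$;
- $\alpha$ is large and $\mathbf 1-\alpha$ is not a trace;
- $\alpha$ is large, $\mathbf 1-\alpha$ is a trace, and $S\cup E(\mathbf 1-\alpha)\in\mathcal A$.

Supersets of covers are covers. We claim that if $S$ covers $\alpha$, $S'$ covers $\alpha'$ and $\alpha+\alpha'\le\mathbf 1$, then $S\cup S'$ covers $\alpha+\alpha'$.

If $\alpha+\alpha'$ is small, then so are $\alpha$ and $\alpha'$, and we take the union of their partial solutions. Otherwise we may assume that $\gamma=\mathbf 1-\alpha-\alpha'$ is a trace, and we must show that $S\cup S'\cup E(\gamma)\in\mathcal A$. There are two cases.

1. Both $\alpha$ and $\alpha'$ are small. The partial solutions of $\alpha$, $\alpha'$ and $\gamma$ form a solution, whose demand lies in $S\cup S'\cup E(\gamma)$.
2. One of them, say $\alpha$, is large. Then $\alpha'$ is small, and $\mathbf 1-\alpha=\alpha'+\gamma$ is a small trace with $E(\mathbf 1-\alpha)\subseteq S'\cup E(\gamma)$. Now use $S\cup E(\mathbf 1-\alpha)\in\mathcal A$.

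This proves the claim.

Let $M_0$ be the set of 0/1 vectors $(\alpha,S,\beta)$ for which $S$ is the disjoint union of a cover of $\alpha$ and a cover of $\beta$. It contains $0$ and all columns, since the trace of a single column is small. By the claim, it is closed under sums that are at most $\mathbf 1$. It does not contain $\mathbf 1$, since that would require a set $S$ with both $\psi(S)=1$ and $\psi(S)=0$.

If $\alpha$ is small, then membership in $M_0$ is easy to test: $\alpha$ must be a trace, $E(\alpha)\subseteq S$, and $S\setminus E(\alpha)$ must cover $\beta$. The same holds with the blocks exchanged.

It remains to treat vectors in which both parts are large. Define $M$ as follows.

- Every $v\in\mathbb Z^m_+$ with $v\not\le\mathbf 1$ belongs to $M$.
- If $v\le\mathbf 1$ and one of its parts $\alpha,\beta$ is small, then $v\in M$ if and only if $v\in M_0$.
- If $v\le\mathbf 1$ and both parts are large, then $v\in M$ if and only if $\mathbf 1-v\notin M_0$.

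In the last case both parts of $\mathbf 1-v$ are small, so the membership test is as stated. We have $\mathbf 1\notin M$. We also have $M_0\subseteq M$, since $v$ and $\mathbf 1-v$ cannot both lie in $M_0$.

Finally, let $v,v'\in M$ with $v+v'\le\mathbf 1$. If both lie in $M_0$, then so does their sum. Otherwise we may assume that both parts of $v$ are large. Then both parts of $v'$ are small, so $v'\in M_0$, and both parts of $v+v'$ are large. If $\mathbf 1-v-v'$ were in $M_0$, then $\mathbf 1-v$ would be in $M_0$, contrary to $v\in M$. Hence $v+v'\in M$. □

**Theorem 16.** *Let $r\in(0,1/3)$ be rational, and let the $n$-th member of a sequence of two-block programs be constructible in time polynomial in $n$. The following are equivalent, where all running times are polynomial in $n$.*

1. *For some library $\mathcal L$, one can construct $\mathcal L$-refutations of these programs.*
2. *The programs have monotone interpolants that can be evaluated by one algorithm.*
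3. *For some polynomial-time extreme function of $PI(r,1)$, one can construct one-cut refutations of these programs.*

*Proof.* Propositions 13 and 15 show that 1 implies 2. Proposition 15 and Theorem 11, with the codes $2^n$, show that 2 implies 3. Finally, a one-cut refutation with $\phi$, followed by a Farkas combination, is a refutation from the library $\{\phi\}$. □

The interpolant must be a monotone function, but the algorithm that evaluates it is unrestricted. The known lower bounds [9, 13, 23] produce monotone real *circuits* instead. This difference is the source of the separation in Theorem 5.

For a single block no interpolant is needed, and one cut is as strong as any prescribed proof system.

**Corollary 17.** *Fix a rational $r\in(0,1/3)$ and a sound polynomial-time verifier for certificates that a block has no solution. There is a polynomial-time extreme function of $PI(r,1)$ with which every such certificate can be converted, in polynomial time, into a one-cut refutation of the rows of the block.*

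*Proof.* Take $R=\emptyset$, and add a right block with two nodes and exactly one solution. Then $\psi=0$ is a monotone interpolant. If $M$ is the monoid of Proposition 15, then $\{\alpha:(\alpha,\emptyset,0)\in M\}$ separates the rows of the given block. Apply Theorem 11, with the pairs of a block and a certificate as codes. □

### 3.3 Short refutations of all programs

**Theorem 18.** *Let $r\in(0,1/3)$ be rational. The following are equivalent.*

1. *For some library $\mathcal L$, every infeasible program (1) has an $\mathcal L$-refutation of polynomial length.*
2. *For some polynomial-time extreme function of $PI(r,1)$, every infeasible program (1) has a one-cut refutation of polynomial length.*
3. *$\mathrm{NP}=\mathrm{coNP}$ and $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*Proof.* As before, 2 implies 1.

Assume 1. Infeasibility of (1) is coNP-complete and refutations can be checked in polynomial time, so $\mathrm{NP}=\mathrm{coNP}$. We obtain circuits by the usual interpolation argument; see [22]. Let $L\in\mathrm{NP}$ and fix $n$. Both $L$ and its complement lie in NP. Hence there are two 3-CNF formulas of polynomial size, with inputs $z_1,\dots,z_n$ and auxiliary variables, that are satisfiable exactly for $z\in L$ and exactly for $z\notin L$, respectively.

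Turn each formula into a block. Its nodes are the variables and the clauses. The states of a clause are its satisfying assignments, and a clause must agree with each of its variables. Let $R=\{1,\dots,n\}\times\{0,1\}$. The node $z_i$ in state $c$ uses $(i,c)$ in the left block and $(i,1-c)$ in the right block.

Two demands are disjoint only if the two inputs coincide, so the program is infeasible. By Propositions 13 and 15, it has a monotone interpolant $\psi$ with a circuit of polynomial size. The value of $\psi$ at $\{(i,z_i):1\le i\le n\}$ is $1$ if and only if $z\in L$. This proves 3.

Assume 3. Membership of $v$ in the monoid generated by the columns of $A$ is an NP problem. So for each infeasible program there is a circuit of polynomial size that decides it for all $v\le b$, and therefore rejects $b$. The statement that a given circuit has these properties lies in the polynomial hierarchy, which equals NP. It therefore has a short witness.

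As codes, take a program together with such a circuit and such a witness. As monoid, take the generated monoid together with all $v\not\le b$. This is an effective family, and Theorem 11 gives 2. □

## 4 A lower bound for piecewise linear and mixed integer functions

### 4.1 The programs

Let $Q=6h^2$ and $n=Q^2+1$. Let $R$ be the set of all pairs from $\{1,\dots,n\}$, viewed as edges. Both blocks of $H_h$ have nodes $1,\dots,n$ and a domain of $Q$ colors, and all states are allowed. A pair $e$ uses the resource $e$ when its two nodes have the same color. No other resources are used.

Thus a solution of a block is a coloring $x$, and $E(x)$ is its set of monochromatic edges. Since $n>Q^2$, any two colorings $x,y$ satisfy $E(x)\cap E(y)\ne\emptyset$, and $H_h$ is infeasible. It is a version of the pigeonhole principle studied in [6, 17]. It has $N=\Theta(h^{12})$ variables and at most $N$ equations.

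**Proposition 19.** *The programs $H_h$, with codes $2^h$, form an effective family.*

*Proof.* Tardos [26] constructed a polynomial-time computable function $\eta$ on graphs that does not decrease when edges are added, and that lies between the clique number and the chromatic number. The graph $E(x)$ contains a clique on $Q+1$ nodes, and $y$ is a proper $Q$-coloring of $R\setminus E(y)$. Hence the indicator function of $\eta(S)\ge Q+1$ is a monotone interpolant. Apply Proposition 15. □

**Definition 20.** *A branch-and-cut refutation of (1) is a rooted tree whose nodes carry systems of linear inequalities with real coefficients. The root carries $t\ge0$, $At\ge b$ and $-At\ge-b$. The system of each leaf has no real solution. An inner node either has two children, which add $\pi t\le\pi_0$ and $\pi t\ge\pi_0+1$ for integral $(\pi,\pi_0)$, or one child, which adds a group cut.*

*A group cut with $k$ rows and margin $\tau\ge0$ uses distinct inequalities $\alpha^jt\ge\beta_j$, $1\le j\le p$, of the node, with slacks $s_j(t)=\alpha^jt-\beta_j$. It has the form*

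$$\sum_{j=1}^pc_js_j(t)\ \ge\ \phi\Bigl(-\sum_{j=1}^pa_j\beta_j\Bigr)-\tau. \tag{7}$$

*Here $\phi:I^k\to\mathbb R_+$ is subadditive with $\phi(o)=0$, the vectors $a_j\in\mathbb R^k$ make $\sum_ja_j\alpha^j$ integral, and $\phi(a_js_j(t))\le c_js_j(t)$ for all integral $t$ with $s_j(t)\ge0$.* □

One may take $c_j=\phi(a_j)$ for an integral slack, and $c_j=\mu(a_j)$ for any slack when $\mu$ is finite.

We say that the cut (7) has *depth at most $d$* if there is a binary decision tree on $[0,1)^k$ of depth at most $d$ with the following two properties. Each inner node tests whether an affine function is nonnegative. Each leaf carries an affine function that differs from $\phi$ by at most $\tau/(4p)$ at all points that reach the leaf.

**Theorem 21.** *There is a constant $c>0$ with the following property. If $h\ge2$ and a branch-and-cut refutation of $H_h$ has $\Lambda$ nodes, and all its cuts have at most $k\ge1$ rows and depth at most $d$, then*

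$$\log(\Lambda+3N)\ \ge\ \frac{c\,h}{(k+d)\log h}.$$

The proof combines a bisection argument for group cuts with known methods. The description of proofs by triangles comes from [18, 24]. Proposition 23 is a form of the binary search of Gläser and Pfetsch [13], which is related to [18]. Proposition 25 is the bottleneck counting of Haken and Cook [16], in the style of [6, 25]. We give all the proofs.

### 4.2 From refutations to derivations

Let $X=Y$ be the set of colorings. For $(x,y)\in X\times Y$, define an integer point $t(x,y)$ as follows. Its left and right variables describe $x$ and $y$, and its slack variables are determined by (6).

This point satisfies all the equations. It is the sum of a vector that depends only on $x$ and a vector that depends only on $y$. Its negative coordinates are exactly the slacks $t_e$ with $e\in E(x)\cap E(y)$.

A *rectangle* is a set $X'\times Y'\subseteq X\times Y$. A *triangle* in a rectangle is a subset of the form $\{(x,y):f(x)<g(y)\}$, with real functions $f$ and $g$. The complement of a triangle is a triangle, since the sets are finite.

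The pairs for which $t(x,y)$ violates a given linear inequality form a triangle, which we call its *violation set*. At the root, the only nonempty violation sets are

$$T_e=\{(x,y):e\in E(x)\cap E(y)\},\qquad e\in R .$$

A *comparison* is a test of membership in a triangle.

**Proposition 22.** *Let (7) have depth at most $d$. There is a decision tree of comparisons, of depth at most $(k+d+1)\lceil\log_2p\rceil$, that finds an index $j$ with $s_j(t(x,y))<0$ whenever $t(x,y)$ violates (7).*

*Proof.* Write $s_j=s_j(t(x,y))$ and $\epsilon=\tau/(4p)$. For $J\subseteq\{1,\dots,p\}$ let

$$\Delta(J)=\phi\Bigl(\sum_{j\in J}a_js_j\Bigr)-\sum_{j\in J}c_js_j .$$

Subadditivity gives $\Delta(J_1\cup J_2)\le\Delta(J_1)+\Delta(J_2)$ for disjoint sets. If (7) is violated, then $\Delta(\{1,\dots,p\})>\tau$, because $\sum_ja_js_j\equiv-\sum_ja_j\beta_j$ modulo 1.

The vector $\sum_{j\in J}a_js_j$ has the form $U(x)+U'(y)$. Replace $U$ and $U'$ by their fractional parts. Then $k$ comparisons determine the carries in their sum, and the representative of the sum in $[0,1)^k$ is again a function of $x$ plus a function of $y$. With $d$ more comparisons we run the decision tree of $\phi$. One further comparison tests whether a number $\tilde\Delta(J)$, with $|\tilde\Delta(J)-\Delta(J)|\le\epsilon$, exceeds a given threshold.

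Put $\tau_i=(\tau+2\epsilon)2^{-i}-2\epsilon$, so that $\tau_0=\tau$ and $\tau_{i+1}=\tau_i/2-\epsilon$. Given $J$ with $\Delta(J)>\tau_i$, split it into halves $J_1$ and $J_2$. If $\tilde\Delta(J_1)>\tau_i/2$, then $\Delta(J_1)>\tau_{i+1}$. Otherwise $\Delta(J_2)>\tau_{i+1}$.

After $i\le\lceil\log_2p\rceil$ rounds we reach a singleton $\{j\}$ with

$$\Delta(\{j\})>\tau_i\ge\frac{\tau}{2p}-2\epsilon=0 .$$

By the condition on $c_j$, this implies $s_j<0$. □

Let $T,T_1,\dots,T_m$ be triangles in a rectangle. A *derivation* of $T$ from $T_1,\dots,T_m$, of length $L$, is a sequence of triangles $V_0=\emptyset,V_1,\dots,V_L$ with $V_L\supseteq T$ such that, for each $s\ge1$,

$$V_s\subseteq V_{s'}\cup W\qquad\text{for some }s'<s\text{ and some }W\in\{V_0,\dots,V_{s-1},T_1,\dots,T_m\}.$$

The list of indices chosen in these inclusions is the *pattern* of the derivation. Derivations can be concatenated. They can also be restricted to a subrectangle, without changing the pattern. For the rest of this section, let $\ell=\lceil\log_2(|X|+1)\rceil$.

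**Proposition 23.** *Let $\Pi$ be a pattern of length $L$. Suppose that every rectangle $\Omega\subseteq T$ has a derivation in $\Omega$ from $T_1\cap\Omega,\dots,T_m\cap\Omega$ with pattern $\Pi$. Then $T$ has a derivation from $T_1,\dots,T_m$ of length $\ell L$, whose pattern depends only on $\Pi$ and $\ell$.*

*Proof.* Write $T=\{f<g\}$. After replacing values by ranks, we may assume that $f$ and $g$ take $\ell$-bit integer values. Let $U_i$ be the set of pairs for which the first $i$ bits of $f(x)$ form a smaller number than the first $i$ bits of $g(y)$. Then $U_0=\emptyset$ and $U_\ell=T$. Moreover $U_{i+1}=U_i\cup\bigcup_w\Omega_w$, where $w$ ranges over the $i$-bit strings and

$$\Omega_w=\{x:f(x)\text{ begins with }w0\}\times\{y:g(y)\text{ begins with }w1\}\subseteq T .$$

Let $V^w_0,\dots,V^w_L=\Omega_w$ be the given derivation in $\Omega_w$, and put $W_s=U_i\cup\bigcup_wV^w_s$.

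Each $W_s$ is a triangle. To see this, write $V_s^w=\{f_w<g_w\}$ with values in $(0,\frac12)$, and read $w$ as an integer. Give $x$ the value $w+f_w(x)$ if $f(x)$ begins with $w0$, and the value $w+\frac12$ if it begins with $w1$. Give $y$ the value $w+g_w(y)$ if $g(y)$ begins with $w1$, and the value $w$ if it begins with $w0$. Then $W_s$ is the set of pairs in which $x$ has the smaller value.

Since the derivations share one pattern, the sets $W_s$ satisfy the inclusions of that pattern, with $W_0=U_i$ and $W_L=U_{i+1}$. Concatenate these sequences for $i=0,\dots,\ell-1$. □

**Proposition 24.** *Under the assumptions of Theorem 21, let*

$$D=(k+d+1)\lceil\log_2(\Lambda+3N)\rceil,\qquad C=\max\{N+1,\ \ell(3\ell)^D\},\qquad \gamma=1+\log_2\ell .$$

*Then $X\times Y$ has a derivation from the sets $T_e$ of length at most $C\Lambda^\gamma$.*

*Proof.* We first derive the violation set $T$ of a cut from the violation sets of the inequalities that it uses. Since $p\le\Lambda+3N$, the tree of Proposition 22 has depth at most $D$.

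Consider a node of height $i$ in that tree. We claim that all rectangles $\Omega\subseteq T$ whose pairs all reach this node have derivations with a common pattern of length at most $(3\ell)^i$. At a leaf, $\Omega$ lies in one fixed violation set, and one step suffices. At an inner node, the comparison splits $\Omega$ into two triangles. We derive each of them by Proposition 23 and take their union, which costs at most $2\ell(3\ell)^{i-1}+1$ steps. This proves the claim. One more use of Proposition 23 derives $T$ in at most $C$ steps.

Now consider a node of the refutation whose subtree has $\Lambda'$ nodes. We show by induction that $X\times Y$ has a derivation of length at most $C\Lambda'^\gamma$ from the violation sets at that node. There are three cases.

1. *The node is a leaf.* A nonnegative combination of at most $N+1$ of its inequalities reads $0\ge1$. The violation sets of the partial sums form a derivation.

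2. *The node adds a cut.* Derive the violation set of the cut, and then use the derivation of the child. The length is at most $C+C(\Lambda'-1)^\gamma\le C\Lambda'^\gamma$.

3. *The node branches.* Let the two subtrees have $\Lambda_0\le\Lambda_1$ nodes, and let $T^0,T^1$ be the violation sets of their new inequalities. These sets are disjoint, because $t(x,y)$ is integral. On a rectangle $\Omega\subseteq T^1$, the derivation of the smaller child can therefore use $V_0$ in place of $T^0$. By Proposition 23, $T^1$ has a derivation of length at most $\ell C\Lambda_0^\gamma$. Append the derivation of the larger child. Since $\ell\Lambda_0^{\gamma-1}=(2\Lambda_0)^{\gamma-1}\le\Lambda'^{\gamma-1}$, the total length is at most $C(\Lambda_0+\Lambda_1)\Lambda'^{\gamma-1}\le C\Lambda'^\gamma$. □

### 4.3 Derivations are long

**Proposition 25.** *Every derivation of $X\times Y$ from the sets $T_e$ has length greater than $2^{h-1}$.*

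*Proof.* For a set $F$ of edges, let $\overline F$ be the set of pairs of nodes that are joined by a path in $F$. Then $|\overline F|\le\binom{|F|+1}2$, and $F\subseteq E(x)$ implies $\overline F\subseteq E(x)$.

We will delete colorings from $X$ and from $Y$. The *width* of a surviving $x$ at a set $V\subseteq X\times Y$ is the least size of a set $F\subseteq E(x)$ such that $\overline F$ meets $E(y)$ for every surviving $y$ with $(x,y)\in V$. It exists because $F=E(x)$ qualifies. The width of $y$ is defined symmetrically.

Widths are $0$ at $\emptyset$ and at most $1$ at $T_e$. They are monotone and subadditive in $V$, and they do not increase when colorings are deleted.

Let $V_0,\dots,V_L$ be a derivation. For $s=1,\dots,L$ in turn, delete simultaneously all $x$ and all $y$ whose width at $V_s$ exceeds $h$. Just before step $s$, all widths at $V_s$ are at most $2h$, by subadditivity.

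Let $Z$ be the set of $x$ deleted in step $s$, and write $V_s=\{f<g\}$. For a forest $F$, let $Z_F=\{x\in Z:F\subseteq E(x)\}$. Suppose that $|F|\le h$ and $Z_F\ne\emptyset$, and choose $x^*\in Z_F$ with $f(x^*)$ largest. The width of $x^*$ exceeds $h$. So some $y$ that survives until step $s$ satisfies $(x^*,y)\in V_s$ and $\overline F\cap E(y)=\emptyset$. By the choice of $x^*$, we have $(x,y)\in V_s$ for all $x\in Z_F$.

The width of $y$ is at most $2h$. Hence there is a set $F'\subseteq E(y)$ with $|F'|\le2h$ such that $\overline{F'}$ meets $E(x)$ for every $x\in Z_F$. The set $\overline{F'}$ has at most $h(2h+1)\le Q/2$ edges, and none of them lies in $\overline F$. Therefore $Z_F$ is covered by at most $Q/2$ sets $Z_{F\cup\{e\}}$ in which $F\cup\{e\}$ is a forest.

A forest with $h+1$ edges is monochromatic on every edge for a fraction $Q^{-h-1}$ of all colorings. Starting from $F=\emptyset$, we obtain

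$$|Z|\le(Q/2)^{h+1}Q^{-h-1}|X|=2^{-h-1}|X| .$$

The same bound holds for $Y$.

If $L\le2^{h-1}$, then at least three quarters of the colorings on each side survive. A surviving $x$ has width at most $h$ at $V_L=X\times Y$. So a fixed set of at most $h^2$ edges meets $E(y)$ for three quarters of all $y$. But such a set meets $E(y)$ for at most a fraction $h^2/Q=1/6$ of them. This is a contradiction. □

*Proof of Theorem 21.* Propositions 24 and 25 give $2^{h-1}<C\Lambda^\gamma$. Since $\log\ell=O(\log h)$, taking logarithms gives

$$h=O\bigl((k+d)\,\log h\,\log(\Lambda+3N)\bigr).$$

□

*Proof of Theorem 5.* Merge the effective families of Propositions 13 and 19, and apply Theorem 11. This gives $\phi^*$ and parts 1 and 2.

For part 3, suppose that $\Lambda\le2^{N^\delta}$. Then $\log p=O(N^\delta)$ for every cut. We bound the depth of each kind of cut.

(a) By Kane, Lovett and Moran [20, Theorem 1.1], the position of a point of $\mathbb R^k$ relative to $q\ge2$ arbitrary hyperplanes can be determined by $O(k^4\log(k+1)\log q)$ adaptive sign tests of affine functions. Hence $d=O(N^{5\delta}\log N)$, with no approximation error.

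(b) Bisect each coordinate until the boxes have side at most $\tau/(4pK)$, and use a constant on each box. This gives $d=O(N^{2\delta})$.

(c) Write $\phi$ as a difference of two nondecreasing functions, each of variation at most $K$. Round each of them down to a multiple of $\tau/(4p)$. The result is a step function with $O(1+pK/\tau)$ steps, and binary search gives $d=O(N^\delta)$.

Since $h=\Theta(N^{1/12})$, Theorem 21 now yields

$$\log(\Lambda+3N)=\Omega\bigl(N^{1/30}/\log^2N\bigr).$$

For large $h$ this contradicts $\Lambda\le2^{N^\delta}$. □

## 5 Conclusion

We have shown that a discontinuous extreme function of the one-row integer group problem can be evaluated in polynomial time and still save an exponential number of cuts and nodes. One such function compresses all refutations from a given library into single cuts. It also refutes programs that remain hard for piecewise linear functions of moderate description, and for mixed integer functions of moderate slope that are used with a safety margin. This confirms, for the length of proofs, the benefit suggested in [11]. Theorems 16 and 18 determine how far polynomial-time functions can go.

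Some bound on the number of pieces or on the slope is necessary in Theorem 5. For a single program $H_h$, we can restrict $\phi^*$ to a finite cyclic group that contains $r$ and the entries of $\lambda$, and then interpolate linearly [15]; see also [21]. This gives the same cut from a continuous piecewise linear function, whose number of pieces is exponential in a polynomial of $N$. What discontinuity provides is one fixed function that works at every size, with a constant violation.

The results have two limitations. First, we make no claim about mixed integer functions in exact arithmetic, unless they are of kind (a). Second, $\phi^*$ needs exact arithmetic on numbers of polynomial length, and we give no general method for finding its multipliers. It would be interesting to obtain a comparable separation with multipliers taken from optimal simplex tableaus of the original formulation.

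## References

[1] Aráoz, J., Evans, L., Gomory, R.E., Johnson, E.L.: Cyclic group and knapsack facets. Math. Program. **96**, 377–408 (2003)

[2] Basu, A., Conforti, M., Cornuéjols, G., Zambelli, G.: A counterexample to a conjecture of Gomory and Johnson. Math. Program. **133**, 25–38 (2012)

[3] Basu, A., Conforti, M., Di Summa, M.: An extreme function which is nonnegative and discontinuous everywhere. arXiv:1802.01499 (2018)

[4] Basu, A., Hildebrand, R., Köppe, M.: Equivariant perturbation in Gomory and Johnson's infinite group problem. I. The one-dimensional case. Math. Oper. Res. **40**, 105–129 (2015)

[5] Basu, A., Hildebrand, R., Köppe, M.: Light on the infinite group relaxation. arXiv:1410.8584 (2014)

[6] Beame, P., Whitmeyer, M.: Multiparty communication complexity of collision-finding and cutting planes proofs of concise pigeonhole principles. In: Proc. ICALP (2025)

[7] Behrend, F.A.: On sets of integers which contain no three terms in arithmetical progression. Proc. Natl. Acad. Sci. USA **32**, 331–332 (1946)

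[8] Blair, C.E., Jeroslow, R.G.: The value function of an integer program. Math. Program. **23**, 237–273 (1982)

[9] Dash, S.: On the complexity of cutting-plane proofs using split cuts. Oper. Res. Lett. **38**, 109–114 (2010)

[10] Dash, S., Günlük, O.: On the strength of Gomory mixed-integer cuts as group cuts. Math. Program. **115**, 387–407 (2008)

[11] Dey, S.S., Richard, J.-P.P., Miller, L.A., Li, Y.: Extreme inequalities for infinite group problems. Manuscript (2006). Journal version: On the extreme inequalities of infinite group problems. Math. Program. **121**, 145–170 (2010)

[12] Filmus, Y., Hrubeš, P., Lauria, M.: Semantic versus syntactic cutting planes. In: Proc. STACS (2016)

[13] Gläser, M., Pfetsch, M.E.: Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation. arXiv:2308.04320 (2023)

[14] Gomory, R.E.: Some polyhedra related to combinatorial problems. Linear Algebra Appl. **2**, 451–558 (1969)

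[15] Gomory, R.E., Johnson, E.L.: Some continuous functions related to corner polyhedra, I and II. Math. Program. **3**, 23–85 and 359–389 (1972)

[16] Haken, A., Cook, S.A.: An exponential lower bound for the size of monotone real circuits. J. Comput. System Sci. **58**, 326–335 (1999)

[17] Hrubeš, P., Pudlák, P.: Random formulas, monotone circuits, and interpolation. In: Proc. FOCS (2017)

[18] Hrubeš, P., Pudlák, P.: A note on monotone real circuits. Inform. Process. Lett. **131**, 15–19 (2018)

[19] Johnson, E.L.: On the group problem for mixed integer programming. Math. Program. Study **2**, 137–179 (1974)

[20] Kane, D.M., Lovett, S., Moran, S.: Generalized comparison trees for point-location problems. arXiv:1804.08237 (2018)

[21] Köppe, M., Zhou, Y.: All cyclic group facets inject. arXiv:1807.09758 (2018)

[22] Mundici, D.: Tautologies with a unique Craig interpolant, uniform vs. nonuniform complexity. Ann. Pure Appl. Logic **27**, 265–273 (1984)

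[23] Pudlák, P.: Lower bounds for resolution and cutting plane proofs and monotone computations. J. Symbolic Logic **62**, 981–998 (1997)

[24] Sokolov, D.: Dag-like communication and its applications. In: Proc. CSR (2017)

[25] Sokolov, D.: Random $(\log n)$-CNF are hard for cutting planes (again). In: Proc. STOC (2024)

[26] Tardos, É.: The gap between monotone and non-monotone circuit complexity is exponential. Combinatorica **8**, 141–142 (1988)
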